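# On the Cost of Minibatch Estimation in Super Sparse Latent Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent network models are often fitted from minibatches of edges. We determine what a batch is worth in the two-class censored block model on a random $d$-regular graph with $n$ nodes. The degree is fixed, the graph is accessed through its adjacency lists, and the unknown edge correlation is at least $\theta_0$. Suppose that edges are selected without looking at their responses, as in stochastic gradient methods. If $(d-1)\theta_0^4>1$ and $1/n\lesssim\epsilon\lesssim1/\log^2n$, the number of edges that must be read to reach squared error $\epsilon$ is, up to constants,

$$n^{\gamma}\{\epsilon\log^2(n\epsilon)\}^{\gamma-1},\qquad \gamma=\frac{\log(d-1)}{2\log\{(d-1)\theta_0^2\}}.$$

If $(d-1)\theta_0^4<1$, even a small constant error requires a constant fraction of the network. The lower bounds rest on an inequality between Fisher information and relative entropy that holds on every graph. For selection rules that use the responses we prove a weaker bound, which matches up to logarithmic factors at the coarsest accuracy.

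## 1. Introduction

A latent network model attaches an unobserved label to each node of a graph and an observed response to each edge. Scanning a large network is expensive, so its parameters are often estimated from minibatches. Fang and Li (2021) analyze a variance-reduced method of this kind when all degrees are at least $n^{\alpha_0}$. On a regular graph, the sampling term in their guarantee is the reciprocal of the number of edges in a batch, as it would be for independent data. They ask how unstable the gradient becomes on a *super sparse* graph, where a positive fraction of the edges meet nodes of degree $n^{o(1)}$.

A loss of accuracy on such graphs could come from the optimizer, from the way the batch is drawn, or from a lack of information in every small batch. The first two can be repaired. The third limits every possible improvement.

In this paper, we find that limit for a basic two-class model on a random $d$-regular graph of fixed degree. We allow any estimator and any exploration of the adjacency lists that does not use the responses to choose edges. When $(d-1)\theta_0^4>1$, the best batch of $m$ edges is worth about

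$$m\,(m/n)^{\gamma/(1-\gamma)}\log^2(n/m)$$

independent observations, for $n^\gamma\ll m\ll n$. We prove the upper limit and give an estimator that attains it. When $(d-1)\theta_0^4<1$, a batch containing a small constant fraction of all edges is worth only $O(1)$ observations.

Two further lower bounds, which we do not claim to be sharp, cover growing degrees and exploration guided by the responses.

Section 2 describes the model and the cost. Section 3 presents the estimator and related work. Section 4 states the main results, Section 5 gives the two extensions, and Section 6 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation and Setting

Let $d\ge3$, $b=d-1$, and let $dn$ be even. The edge list $A$ is a uniformly random simple $d$-regular graph on $[n]$. Each node has $d$ numbered *half-edges*, assigned to its edges in uniformly random order. The labels $z_i$ are independent uniform signs. On an edge $e=\{i,j\}$ the response is

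$$y_e=z_iz_j\xi_e,$$

where the $\xi_e$ are independent signs with mean $\theta$. Thus $f_\theta(y|z_i,z_j)=(1+\theta yz_iz_j)/2$. This is the censored block model (Abbe et al., 2014). The parameter lies in $\mathcal B=[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1<1$.

The graph is not known in advance. A *read* names an unread half-edge and returns its partner and the response on their edge. Both half-edges then count as read. A node is *discovered* when one of its half-edges is first named or returned. A procedure is *blind* if its choice of reads depends only on earlier partners and on its own randomness. Its final estimate may use the responses in any way.

Let $T(\epsilon)$ be the least $m$ for which some blind procedure with at most $m$ reads satisfies

$$P_\theta\{(\hat\theta-\theta)^2\le\epsilon\}\ge3/4\quad\text{for all }\theta\in\mathcal B. \tag{1}$$

Define $T_{\rm ad}(\epsilon)$ in the same way without blindness. Each is infinite if no such procedure exists.

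For an edge set $S$, write $y(S)=\prod_{e\in S}y_e$, and similarly $\xi(S)$. Positive constants $c,C$ depend only on $d$ and $\mathcal B$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants. Throughout, $n$ is sufficiently large.

### 2.2. Examples

**Node batches.** Algorithm 2 of Fang and Li (2021) samples nodes and uses their incident edges to update labels and gradients. It is blind for every batch size, step size and fixed number of iterations.

**Link tracing.** Random walks and snowball samples (Goodman, 1961) are blind. So is a procedure that searches for short cycles and explores further around those it finds.

**Response-guided search.** A procedure that expands the nodes with the most certain posterior labels is not blind. Section 5.2 covers it.

## 3. Algorithm

Put $\eta=\theta_0^2$ and assume $b\eta^2>1$. Let $C_1$ and $\Lambda$ be large constants. Let $r_0$ and $r_1$ be the largest integers with

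$$(b\eta)^{2r_0}\le n,\qquad (b\eta)^{2r_1}\le n\epsilon\log^2(n\epsilon)/\Lambda .$$

The algorithm runs through stages $r=r_0,r_0-1,\dots,r_1$, using $n_r=\lceil\Lambda n(b\eta)^{-2r}\rceil$ roots in stage $r$. It maintains a *snapshot* $\mathcal S$. This is a list of unread half-edges $h$ at discovered nodes, each with a value $\psi(h)$ that weakly predicts the label of its node, up to a common factor. Write $\pi=|\mathcal S|/(dn)$.

To *grow a branch* of depth $r$, read one half-edge of a root. Whenever a read reaches an undiscovered node at depth less than $r$, continue through those of its other $b$ half-edges that are still unread. The other $b$ half-edges of each new node at depth $r$ are *tips*. A branch has at most $b^r$ tips and takes at most $b^r$ reads.

To *probe* a branch against a sublist of $\mathcal S$, read its unread tips in order. A tip $g$ is a *hit* if its partner $h_g$ is in that sublist. Let $P_g$ be the path of $r+1$ edges from the root through $g$. If there are $k$ hits, the probe returns

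$$X=\frac1k\sum_g\psi(h_g)\,y(P_g),$$

with $X=0$ if $k=0$. The branch is *good* if

$$k\ge\pi b^r/16,\qquad\sum_{g,g'}\eta^{-|P_g\cap P_{g'}|}\le C_1k^2, \tag{2}$$

where the sum is over hits and the intersection counts edges.

**Algorithm 1: Multiscale Snowball Estimator**

1. For $r=r_0,r_0-1,\dots,r_1$:
   - Shuffle $\mathcal S$, which is initially empty. If $r=r_1$, cut it into halves $\mathcal S_1,\mathcal S_2$.
   - For $i=1,\dots,n_r$, take an undiscovered root and grow two branches of depth $r$ from its first two half-edges.
     - If $r=r_0$, draw $X_i\sim N(0,1)$.
     - If $r_0>r>r_1$, probe the first branch against $\mathcal S$ to get $X_i$.
     - If $r=r_1$, probe the two branches against $\mathcal S_1,\mathcal S_2$ respectively to get $X_i,X_i'$.
     - Call the root good if all its probed branches are good.
   - If $r>r_1$, replace $\mathcal S$ by the first $2\lceil n_rb^r/8\rceil$ unread tips of second branches of good roots. A tip $h$ of root $i$ gets $\psi(h)=X_iy(P_h)$, where $P_h$ is the $r$-edge path to its node.
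2. Read the first unread member of $\mathcal S_1$, and repeat until $\lceil|\mathcal S|/8\rceil$ such reads have been made. Call one a *link* if its edge $e$ joins $h\in\mathcal S_1$ to $h'\in\mathcal S_2$.
3. Let $Z_1$ be the average of $\psi(h)\psi(h')y_e$ over links. Let $Z_2$ be the average of $X_iX_i'$ over good roots of the last stage. Output $\hat\theta=|Z_2/Z_1|^{1/(2r_1+1)}$.

The algorithm *aborts* if more than an eighth of the snapshot is read during a loop over roots. It also aborts if a stage has fewer than $n_r/2$ good roots or too few tips, or if there are fewer than $\pi|\mathcal S|/64$ links. After an abort, or if $Z_1=0$, it outputs $\theta_0$.

Three features deserve comment.

1. No choice of a read involves a response, so the algorithm is blind.
2. Stage $r$ costs about $n(b\theta_0^4)^{-r}$ reads. Hence the last stage dominates the cost.
3. The unknown quality of the snapshot cancels in $Z_2/Z_1$. This ratio estimates a high power of $\theta$, which reduces the error in $\theta$ by a factor of order $r_1$.

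**Connections to sublinear testing.** The access model and its $\sqrt n$ birthday barrier go back to Goldreich and Ron (2002). Chiplunkar et al. (2018) study our model under the name NoisyParities. They show that testing against $\theta=0$ requires $n^{1/2+\Omega(1-\theta)}$ queries. Peng and Yoshida (2023) give related algorithms on expanders.

The closest work is Wan and Xu (2026), on a union of random matchings. In our notation, they give a sublinear test when $b\theta^4>1$, with exponent arbitrarily close to $1/2+2\log(1/\theta)/\log b$. They suggest the smaller exponent $\gamma$ heuristically. They leave open the sharp exponent and whether sublinear tests exist when $b\theta^4\le1$. These papers concern testing or constant-factor approximation, whereas we determine how cost depends on vanishing estimation error.

**Connections to inference from the whole graph.** With all edges available, the relevant threshold is $b\theta^2=1$. Its counterparts on Erdős–Rényi graphs are reached by cycle counts (Mossel et al., 2015) and spectral methods (Saade et al., 2015). Our variance calculation for one branch is the classical one for broadcasting on trees (Kesten and Stigum, 1966; Evans et al., 2000).

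**Connections to functional inequalities.** Lemma 1 below combines discrete forms of the reverse Poincaré inequality and de Bruijn's identity (see Bakry et al., 2014). Our path count splits a tree path at its highest node, in the spirit of Haagerup (1979). Section 5.2 uses Bonami's (1970) two-point inequality and an analytic form of the polynomial method (Beals et al., 2001).

## 4. Theoretical Analysis

We use the following assumptions, of which the last two are alternatives.

**A1** The degree $d$ and the interval $\mathcal B$ do not depend on $n$.

**A2** $b\theta_0^4>1$.

**A3** $b\theta_0^4<1$.

### 4.1. Strong Signal Case

Under A2, put $\gamma=\log b/\{2\log(b\theta_0^2)\}\in(1/2,1)$.

**Theorem 1.** *Under A1 and A2, for $C/n\le\epsilon\le c/\log^2n$,*

$$T(\epsilon)\asymp n^\gamma\{\epsilon\log^2(n\epsilon)\}^{\gamma-1}.$$

*Algorithm 1 attains the upper bound.*

For example, $d=17$ and $\theta_0^2=1/2$ give the cost $n^{2/3}\{\epsilon\log^2(n\epsilon)\}^{-1/3}$. With observed labels the cost would be of order $1/\epsilon$.

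The lower bound follows from a bound on the Fisher information $I(\theta)$ of everything the procedure sees.

**Theorem 2.** *Under A1 and A2, every blind procedure with at most $m\le cn$ reads satisfies*

$$I(\theta)\le C\{1+m(m/n)^{\gamma/(1-\gamma)}\}\log^2(n/m)$$

*for $\theta_0\le\theta\le\theta_0\{1+1/\log(n/m)\}$.*

The posterior on a batch with many cycles is hard to analyze directly, and the next lemma avoids doing so. For a fixed multigraph $H$, let $I_H(\theta)$ be the Fisher information of its responses. Let $D_H(\theta)$ be their relative entropy with respect to independent uniform signs.

**Lemma 1.** *For every finite multigraph $H$ and all $\theta,s>0$ with $\theta e^s<1$,*

$$\theta^2I_H(\theta)\le2D_H(\theta e^s)/s^2 .$$

The right side can be bounded by counting cycles. Taking $s$ of order $1/\log(n/m)$ produces the logarithm in Theorem 2.

### 4.2. Weak Signal Case

**Theorem 3.** *Under A1 and A3, every blind procedure with at most $cn$ reads has $I(\theta)\le C$ on $[\theta_0,\theta_0+c]$. Moreover, $T(\epsilon)\ge cn$ for $\epsilon\le c$.*

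This includes the range $b^{-1/2}<\theta_0<b^{-1/4}$, which lies above the threshold for inference from the whole graph.

**Stability of the gradient.** Take a blind batch of $m$ edges, draw labels from their exact posterior given the batch, and sum the complete-data scores. At the true parameter this gradient has variance $m/(1-\theta^2)$, because the sampled labels and the responses have the same joint law as the true labels and the responses. By Fisher's identity, its conditional mean given the data has variance $I(\theta)$.

At $\theta_0$, the share of the gradient's variance that comes from the data is therefore at most $C(m/n)^{\gamma/(1-\gamma)}\log^2(n/m)$ under A2, for $n^\gamma\le m\le cn$. Under A3 it is at most $C/m$ for $m\le cn$. The remainder is noise from sampling the labels. For minibatch gradients in this model, this answers the question of Fang and Li (2021).

## 5. Analysis in Other Cases

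### 5.1. Growing Degree

**Theorem 4.** *There is $c>0$, depending only on $\mathcal B$, such that $T(\epsilon)\ge c\sqrt{n/\epsilon}$ whenever $3\le d\le n/7$ and $1/n\le\epsilon\le c$.*

For degree $n^{\alpha_0}$, Corollary 3 of Fang and Li (2021) gives cost $O(n^{\alpha+\alpha_0}/\epsilon)$ for a gradient criterion. For a small fixed $\epsilon$ and $\alpha+\alpha_0<1/2$, Theorem 4 shows that this cost cannot also guarantee estimation error $\epsilon$ in our model. We do not claim a counterexample to their corollary, which also assumes a strictly concave population likelihood.

### 5.2. Response-Guided Sampling

**Theorem 5.** *Under A1 and A2, for $1/n\le\epsilon\le c/\log^2n$,*

$$T_{\rm ad}(\epsilon)\ge n^\gamma\epsilon^{(\gamma-1)/2}/(\log n)^C .$$

*Under A1 and A3, $T_{\rm ad}(\epsilon)\ge n/(\log n)^C$ for $\epsilon\le c$.*

When $1/\epsilon$ is polylogarithmic, using the responses thus saves at most a polylogarithmic factor. For polynomially small $\epsilon$, the exponent of $\epsilon$ here is half that in Theorem 1. We do not close this gap.

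## 6. Conclusion

For blind sampling in the censored block model on a random regular graph of fixed degree, we have found the trade-off between edges read and estimation error up to constants when $(d-1)\theta_0^4>1$, over the range in Theorem 1. When $(d-1)\theta_0^4<1$, no blind procedure with $o(n)$ reads is uniformly consistent on $\mathcal B$. The boundary case, the exact trade-off for response-guided sampling, and models with more classes remain open.

## Appendix A. Conventions

Except in the proof of Theorem 4, we work in the configuration model, where the $dn$ half-edges are paired uniformly. For fixed $d$ the pairing is simple with probability at least $c$, and conditioning on this gives the model of Section 2 (Bollobás, 1980). A procedure defined only on simple graphs is stopped if it sees a loop or a repeated edge. Loops and pairs of parallel edges count as cycles.

A node discovered by being named is a *root*. A read that returns an undiscovered node creates a *tree edge* and makes that node a child. Every other read is a *collision*. Tree edges form a rooted forest, in which a node has at most $2b^j$ descendants at depth $j$. Let $H_t$ be the graph seen after $t$ reads, $H$ the final graph, and $\operatorname{col}(S)$ the number of collision edges in $S$.

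For a budget $m\le n/8$, put $p=4m/n$. Given the past, including the responses, the next partner is uniform among at least $dn/2$ half-edges. At most $2m$ nodes are discovered. Hence a read reaches a specified node with conditional probability at most $2/n$, and is a collision with conditional probability at most $p$.

## Appendix B. Information on a Fixed Graph

Write $z_e=z_iz_j$, and call an edge set *even* if all its degrees are even. With respect to uniform signs, the responses on $H$ have density

$$L_\theta(y)=\mathbb E_z\prod_e(1+\theta y_ez_e)=\sum_{S\text{ even}}\theta^{|S|}y(S). \tag{3}$$

**Proof of Lemma 1.** Identify functions of signs with their multilinear extensions. At parameter $t$, put $u_e=\mathbb E_t[y_e|y_{-e}]$ and $J(t)=\sum_e\mathbb E_tu_e^2$. We have $u_e=t\,\mathbb E_t[z_e|y_{-e}]$, and lowering $t$ amounts to adding independent noise to the responses. So $J$ is nondecreasing.

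By (3), $t\,\partial_tL_t=\sum_ey_e\partial_eL_t$. Also $L_t=L_{t,-e}(1+y_eu_e)$, where $L_{t,-e}$ is the density of $y_{-e}$. Therefore

$$tD_H'(t)=\sum_e\mathbb E_0[y_e\partial_eL_t\log L_t]=\sum_e\mathbb E_t[u_e\operatorname{artanh}u_e]\ge J(t).$$

With $\theta'=\theta e^{s/2}$, integration from $\theta'$ to $\theta e^s$ gives

$$J(\theta')\le2D_H(\theta e^s)/s. \tag{4}$$

Let $\rho=e^{-s/2}$ and draw $y'$ at parameter $\theta'$. Multiply its coordinates by independent signs of mean $\rho$ to obtain $y$, which has parameter $\theta$. Let $f$ be the score at $\theta$, and let $g(y')=\mathbb E[f(y)|y']=f(\rho y')$. Differentiating $\mathbb E_{t\theta}f=\mathbb Eg(ty')$ at $t=1$ gives

$$\theta I_H(\theta)=\sum_e\mathbb E[y_e'\,\partial_eg(y')]=\sum_e\mathbb E[u_e\,\partial_eg(y')],$$

where $u_e$ is computed at $\theta'$. The second equality holds because $\partial_eg$ does not depend on $y_e'$.

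Given $y'$, the variables $(y_e-\rho y_e')/\sqrt{1-\rho^2}$ are orthonormal, and their inner products with $f$ are $\sqrt{\rho^{-2}-1}\,\partial_eg(y')$. Bessel's inequality yields $(e^s-1)\sum_e\mathbb E(\partial_eg)^2\le I_H(\theta)$. By Cauchy–Schwarz, $\theta^2I_H(\theta)\le J(\theta')/s$. Now apply (4). ∎

**Lemma 2.** *If $H$ has maximum degree at most $d$ and $R$ is a set of nodes, then*

$$D_H(\theta)\le d|R|+\sum_{\text{cycles }\Gamma\subseteq H-R}\theta^{2|\Gamma|}.$$

*If deleting $k$ edges from $H$ leaves a forest, then $D_H(\theta)\le k$.*

**Proof.** Jensen's inequality and (3) give

$$e^{D_H(\theta)}\le\mathbb E_0L_\theta^2=\sum_{S\text{ even}}\theta^{2|S|}=\mathbb E_z\prod_e(1+\theta^2z_e).$$

Each factor lies in $[0,2]$, so deleting an edge decreases this quantity by a factor of at most two. Every even set is an edge-disjoint union of cycles. After the deletions, the sum is therefore at most $\prod_\Gamma(1+\theta^{2|\Gamma|})$. ∎

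## Appendix C. Cycles That an Exploration Can Find

Under A2, let $\eta=\theta_0^2$ and $N=np^{1/(1-\gamma)}$. Under A3, fix $\eta\in(\theta_0^2,b^{-1/2})$ and let $N=0$. For $\lambda\ge2$, define

$$\ell=\log(1/p),\qquad\omega=\eta\lambda^{1/\ell},\qquad w(S)=\omega^{|S|}\lambda^{\operatorname{col}(S)}.$$

Paths below are directed and self-avoiding, and may consist of a single node.

**Proposition 1.** *There is a constant $C_0$ such that, if $p\le\lambda^{-C_0}$, then $\omega<1$ and the following holds. For every procedure with at most $m$ reads, blind or not, and every $\theta\in\mathcal B$, there is a random node set $R$ with*

$$\mathbb E|R|\le\lambda^{C_0}N,\qquad\mathbb E\sum_{\text{cycles }\Gamma\subseteq H-R}w(\Gamma)\le\frac1\lambda,\qquad\mathbb E\sum_{\text{paths }P\subseteq H-R}w(P)\le n .$$

**Proof.** We bound path counts in two ways and interpolate.

*Step 1: paths with many collisions are rare.* Let $\nu_{l,k}$ be the expected number of paths in $H$ with $l$ edges and $k$ collisions. We claim that

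$$\nu_{l,k}\le16m(2b)^lp^k. \tag{5}$$

Run the procedure through a hidden uniform renaming of the nodes. This preserves the law of what it sees, and makes each new root uniform among the undiscovered nodes, given the graph and the past.

Fix a possible path $P$, specified by its half-edges, with $l\le m$. If it appears in $H$ with $k$ collisions, these cut it into $k+1$ forest paths. The highest node of each was discovered as a root or through an edge outside $P$.

Condition on $P\subseteq A$. The other half-edges are still paired uniformly. A new root equals a specified undiscovered node with probability at most $1/(n-2m)\le2/n$. A read outside $P$ reaches that node with probability at most $d/(dn-4m)\le2/n$. There are at most $2m$ such opportunities, and each discovers at most one node. So $k+1$ specified nodes are all discovered in this way with probability at most $p^{k+1}$.

There are at most $2^{l+1}$ choices of these nodes, and $A$ has at most $2nb^l$ paths of length $l$. Since $np=4m$, this proves (5).

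*Step 2: a deterministic bound.* Fix quotas $a_j,k_j\ge1$ for $j\ge0$. Let $D_j(v)$ consist of the first $\lfloor a_j\rfloor$ descendants of $v$ at depth $j$ to be discovered. A half-edge is *marked* when it becomes part of a collision. Let $K_j(v)$ consist of the first $\lfloor k_j\rfloor$ marked half-edges at nodes of $D_j(v)$. Either set may have fewer members.

Put $v$ in $R_t$ if, after $t$ reads, for some $j$ it has more than $a_j$ descendants at depth $j$ or $D_j(v)$ carries more than $k_j$ marks. These sets increase with $t$, and we let $R$ be the last one. Call a path *admissible* if it is a single discovered node or lies in $H_t-R_t$ for some $t$.

For $0<x<1$, define $\Phi(u,v)=x^j$ when $u\in D_j(v)$ and $\Psi(h,v)=x^j$ when $h\in K_j(v)$. All other entries are zero. For each $j$, a row has at most one entry from depth $j$, and a column has at most $a_j$ or $k_j$ such entries, respectively. Thus the operator norms satisfy

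$$\|\Phi\|\le\alpha:=\sum_jx^j\sqrt{a_j},\qquad\|\Psi\|\le\beta:=\sum_jx^j\sqrt{k_j}.$$

Let $\Pi$ be the permutation matrix that pairs the marked half-edges. Cut an admissible path at its collisions, and split each piece at its highest node $v$. At some time when the path was present, $v$ had exceeded no quota. The ends of that piece therefore belong to the appropriate sets $D_j(v)$ or $K_j(v)$. A forest path is determined by its ends, so

$$\sum_{\substack{P\text{ admissible}\\\operatorname{col}(P)=k}}x^{|P|}\le\mathbf 1^\top\Phi(\Psi^\top\Pi\Psi)^k\Phi^\top\mathbf 1\le2m\alpha^2\beta^{2k}. \tag{6}$$

*Step 3: interpolation.* Suppose $\omega=x^{1-\tau}(4b)^{-\tau}$ with $0<\tau\le1/2$. By (5), $\sum_l\nu_{l,k}(4b)^{-l}\le32mp^k$. Hölder's inequality, (6) and $\alpha,\beta\ge1$ give

$$\mathbb E\sum_{\substack{P\text{ admissible}\\\operatorname{col}(P)=k}}\omega^{|P|}\le32m\alpha^2(\beta^2p^\tau)^k .$$

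We will arrange that

$$\lambda\beta^2p^\tau\le1/2,\qquad32d\lambda^2p\alpha^2\le1. \tag{7}$$

The total $w$-weight $Q$ of admissible paths then satisfies $\mathbb EQ\le16np\alpha^2\le n$.

Consider a cycle of $H-R$ completed by read $t$. That read is a collision. The rest of the cycle is a path from the named node, either trivial or contained in $H_{t-1}-R_{t-1}$. Each such path is closed by read $t$ with conditional probability at most $2/n$, and each node is named at most $d$ times. The expected weight of these cycles is therefore at most $2d\lambda\,\mathbb EQ/n\le1/\lambda$.

*Step 4: choice of parameters.* Fix $\bar x\in(\eta,1)$, with $b\bar x^2<1$ under A3. We specify below a constant $\bar\beta$ that bounds $\beta$, and take $\tau=\log(2\lambda\bar\beta^2)/\ell$. This gives the first inequality in (7). For large $C_0$ we have $\tau\le1/2$ and $\omega<1$, and the value of $x$ determined in Step 3 satisfies

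$$x\le\omega(4b)^{2\tau}\le\eta\lambda^{C/\ell}\le\bar x .$$

Under A3, take $a_j=2b^j$ and $k_j=da_j$. Then $R$ is empty, and $\alpha\le\beta\le\bar\beta:=\sum_j\bar x^j\sqrt{k_j}<\infty$. So (7) holds for large $C_0$.

Under A2, take an integer $r\ge0$ and a constant $B\ge2$, and set

$$a_j=\begin{cases}2b^j,&j\le r,\\2b^r(j-r+1)^2,&j>r,\end{cases}\qquad k_j=40dpa_j+B(j+1).$$

Let $\bar\beta=1+\sum_j\bar x^j\sqrt{B(j+1)}$. If $p(b\eta^2)^r\le1$, then $r\le C\ell$, and summing the series for $\alpha$ gives $\alpha^2\le\lambda^{C_2}(b\eta^2)^r$ for a constant $C_2$. Choose the largest $r$ with

$$32d\lambda^{C_2+2}p(b\eta^2)^r\le1 .$$

It is nonnegative for large $C_0$. The second inequality in (7) follows. It implies $40dp\alpha^2\le1$, and hence $\beta\le\bar\beta$.

*Step 5: the size of $R$ under A2.* Each node has at most one ancestor at distance $j$. The number of nodes exceeding some $a_j$ is therefore at most

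$$\sum_{j>r}2m/a_j\le mb^{-r}\le\lambda^Cmp^{\gamma/(1-\gamma)}\le\lambda^CN,$$

where we used $\log b/\log(b\eta^2)=\gamma/(1-\gamma)$.

Next fix $j$ and let $v$ be the $i$th discovered node. At most $da_j$ reads start in $D_j(v)$, and any read ends at an already discovered node of that set with probability at most $2a_j/n$. The conditional probabilities of collisions touching $D_j(v)$ thus sum to at most $\mu=2dpa_j\le12dpb^j$.

Exceeding $k_j$ requires at least $s=k_j/2=10\mu+B(j+1)/2$ such collisions. By the Chernoff bound for adapted indicators, this has probability at most

$$(e\mu/s)^s\le\min\{e^{-1},Cpb^j\}^{B(j+1)/2}.$$

For each $j$, either $Cpb^j\le\sqrt p$ or $j+1\ge c\ell$, with constants independent of $B$. The sum over $j$ is therefore at most $Cp^{cB}$. Fix $B$ at the outset so that $cB\ge\gamma/(1-\gamma)$. Summing over $i\le2m$ adds at most $CN$ to $\mathbb E|R|$. ∎

## Appendix D. Lower Bounds for Blind Procedures

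For a blind procedure, the graph and the record of reads are independent of the labels and noise. Its Fisher information on the simple graph is thus

$$I(\theta)=\mathbb E[I_H(\theta)\mid A\text{ simple}]\le C\,\mathbb EI_H(\theta).$$

Suppose (1) holds and $\theta_0+3\sqrt\epsilon\le\theta_1$. The probability of $\mathcal E=\{|\hat\theta-\theta_0|\le\sqrt\epsilon\}$ then falls by at least $1/2$ between $\theta_0$ and $\theta_0+3\sqrt\epsilon$. By Cauchy–Schwarz, its derivative has absolute value at most $\sqrt{I(\theta)}/2$. Hence

$$\sup_{\theta_0\le\theta\le\theta_0+3\sqrt\epsilon}I(\theta)\ge1/(9\epsilon). \tag{8}$$

**Proof of Theorem 2.** Take $\lambda=e^4$ and $s=1/\ell$. On the stated range, $(\theta e^s)^2\le\omega$. Lemmas 1 and 2 and Proposition 1 give $I(\theta)\le C\ell^2(1+N)$. ∎

**Proof of the lower bound in Theorem 1.** For a small constant $\kappa$, let

$$m=\lceil\kappa n\{n\epsilon\log^2(n\epsilon)\}^{\gamma-1}\rceil .$$

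Then $\log(n/m)$ is at most $\log n$ and at most $C\log(n\epsilon)\log(e/\kappa)$. Theorem 2 applies on the interval in (8) and gives

$$\epsilon I(\theta)\le C\epsilon\log^2n+C\kappa^{1/(1-\gamma)}\log^2(e/\kappa).$$

This is below $1/9$ when $\epsilon\log^2n$ and $\kappa$ are small, so $m$ reads do not suffice. ∎

**Proof of Theorem 3.** Take $\lambda=2$ and a constant $s>0$ with $\theta_0^2e^{4s}\le\eta$. Since $N=0$, the same three results give $I(\theta)\le C$ on $[\theta_0,\theta_0e^s]$. Now apply (8). ∎

**Proof of Theorem 4.** We may assume $m\le n/4$, and we work directly with simple pairings. Let $\Omega$ be the set of those consistent with the reads so far. Suppose the next read names $h$ at node $u$. Let $\Omega'\subseteq\Omega$ consist of the pairings in which its partner $g$ lies at a discovered node $v$.

Given a pairing in $\Omega'$, choose an ordered unread pair of partners $(a,a')$, with $a$ outside the closed neighborhood of $u$ and $a'$ outside that of $v$. There are at least $dn-2m-2d(d+1)\ge dn/2$ choices. Replacing $hg,aa'$ by $ha,ga'$ gives a member of $\Omega$. That member and $g$ determine the original pairing and the choice. Hence $|\Omega'|\,dn/2\le2md\,|\Omega|$, and a collision has conditional probability at most $4m/n$.

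Lemma 2 now gives $\mathbb ED_H\le4m^2/n$ at every parameter. Lemma 1 with a constant $s$ gives $I(\theta)\le Cm^2/n$ on $\mathcal B$, with $C$ independent of $d$. Apply (8). ∎

## Appendix E. The Upper Bound in Theorem 1

We choose a small $\delta$, then a large $\Lambda$, and then require $n\epsilon$ to be large. Here $c,C$ do not depend on $\delta$ or $\Lambda$. With these choices, $c\log(n\epsilon)\le r_1<r_0$. We also have $\Lambda\le n_{r_0}\le C\Lambda$ and $\sum_r1/n_r\le C/\Lambda$.

*Step 1: cost and aborts.* The number of reads up to the end of stage $r$, including the links when $r=r_1$, is at most $np_r/4$, where $p_r=C\Lambda(b\eta^2)^{-r}$. Since $b\eta^2=(b\eta)^{2(1-\gamma)}$, the total has the claimed order. In every stage after the first, the snapshot size $M$ satisfies

$$M\asymp n_rb^r,\qquad\pi b^r\asymp\Lambda\eta^{-2r},\qquad\pi M\asymp\Lambda n_r\eta^{-2r}. \tag{9}$$

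A specified unread half-edge is returned as a partner during the stage with probability at most $p_r$. By Markov's inequality, the root loop uses more than an eighth of the snapshot with probability at most $8p_r$.

Call one of the $b^r$ potential tips of a branch *lost* if a read on the way to it is a collision, or if one of the $r+1$ outgoing half-edges on the way is returned as a partner during the stage. Given the past when the root is chosen, this has probability at most $(2r+1)p_r$.

Before an abort, each tip read in a probe is a hit with conditional probability between $\pi/4$ and $2\pi$. At least half the tips are read, except with probability $Crp_r$. Binomial comparison then shows that the first condition in (2) fails with probability at most $Crp_r+C/\Lambda$. At most $b^{2r-j+1}$ ordered pairs of tips share exactly $j$ branch edges, so the sum in (2) has expectation at most

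$$2\pi b^r\eta^{-r-1}+4\pi^2b^{2r+1}\sum_{j\ge1}(b\eta)^{-j}\le C(\pi b^r)^2 .$$

For large $C_1$, the conditional probability that a root is completed without an abort and is not good is therefore at most $1/10$.

It follows that a stage finishes with fewer than $n_r/2$ good roots with probability at most $C/n_r$. More than $n_rb^r/8$ tips of second branches are lost with probability at most $Crp_r$. If neither event occurs, enough tips remain.

Finally, each read in step 2 of the algorithm is a link with conditional probability at least $\pi/4$. So there are too few links with probability at most $C/(\pi M)$. In total, the abort probability is at most $C/\Lambda+C\sum_{r\ge r_1}rp_r\le\delta$.

*Step 2: one intermediate stage.* Define $\sigma_{r_0}=\theta^{r_0}$ and $\sigma_r=\theta^{2r+1}\sigma_{r+1}$. For the snapshot entering stage $r$, put $x_h=\psi(h)z_h/\sigma_{r+1}$, where $z_h$ is the label at $h$. Let $\mu$ and $q$ be the averages of $x_h$ and $x_h^2$, and set $v=q\eta^r/\Lambda$.

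The *pattern* of a stage is its record of reads, with responses omitted and snapshot members identified only by their list positions. The law of the unread pairing is invariant under permutations of the snapshot. Hence, given the labels and the earlier stages, the pattern is independent of the shuffle and of the new noise variables. The pattern determines goodness, aborts and the members of the next snapshot.

Condition on the labels, the earlier stages and a pattern without an abort. The value $x_h$ at one position has mean $\mu$ and second moment $q$. The product of the values at two distinct positions has mean

$$\nu=\mu^2-(q-\mu^2)/(M-1)\le\mu^2. \tag{10}$$

For a good branch at root $o$, put

$$U=\frac{z_oX}{\sigma_{r+1}\theta^{r+1}}=\frac1k\sum_gx_{h_g}\frac{\xi(P_g)}{\theta^{r+1}} .$$

For any two paths, $\mathbb E[\xi(P)\xi(P')]\,\theta^{-|P|-|P'|}=\theta^{-2|P\cap P'|}\le\eta^{-|P\cap P'|}$. Thus (2) and (9) give

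$$\mathbb EU=\mu,\qquad\mathbb EU^2\le C_1\mu^2+q\eta^{-r-1}/k\le C(\mu^2+v). \tag{11}$$

Distinct branches use disjoint edges and distinct positions, so $\mathbb EU_iU_j=\nu$ for $i\ne j$.

The new normalized values are $U_i\xi(P_h)\theta^{-r}$. Let $W_i$ be the sum of $\xi(P_h)\theta^{-r}$ over the retained tips of root $i$. The $W_i$ are independent of one another and of the $U_i$. Their means are nonnegative and sum to the new size $M'$. The pair count in Step 1 gives $\mathbb EW_i^2\le Cb^{2r}$. The new mean is $\mu'=\sum_iU_iW_i/M'$, and the new mean square has expectation at most $C\eta^{-r}(\mu^2+v)$. Therefore

$$\mathbb E\mu'=\mu,\qquad\mathbb E(\mu'-\mu)^2\le\frac{C(\mu^2+v)}{n_r},\qquad\mathbb Ev'\le\frac{C(\mu^2+v)}\Lambda. \tag{12}$$

After an abort, keep $\mu$ fixed and set $v=0$, so that (12) still holds.

*Step 3: initialization and iteration.* Let $\mu_0,v_0$ describe the first snapshot. Given the pattern, labels and noise, $\mu_0$ is a centered Gaussian with variance

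$$\sum_iW_i^2/M'^2\ge\Big(\sum_iW_i/M'\Big)^2\big/n_{r_0}.$$

The quantity in parentheses has mean one and variance at most $C/\Lambda$. Also $\mathbb Ev_0\le1/(\eta\Lambda)$. Outside an event of probability $3\delta$, we thus have $\mu_0^2\ge\delta^2/(4n_{r_0})$ and $v_0\le V\mu_0^2$, where $V=C\delta^{-3}\ge1$.

Condition on such a first stage. By (12), the successive means form a martingale. For large $\Lambda$, induction over the stages gives

$$\mathbb Ev\le V\mu_0^2,\qquad\mathbb E(\mu-\mu_0)^2\le CV\mu_0^2/\Lambda\le\mu_0^2 .$$

Outside a further event of probability $2\delta$, the snapshot entering the last stage has $|\mu|\ge|\mu_0|/2$ and $v\le V'\mu^2$, where $V'=4V/\delta$.

*Step 4: the last stage.* Let $r=r_1$, and use subscripts $1,2$ for the two halves. By (9),

$$\mathbb E(\mu_j-\mu)^2\le2q/M\le CV'(b\eta)^{-r}\mu^2 .$$

Since $r$ is large, both $|\mu_j|$ are at least $|\mu|/2$ except with probability $\delta$. As $q_j\le2q$, we then have $v_j\le8V'\mu_j^2$. Moreover, (10) applied to each half gives $0\le\nu_j\le\mu_j^2$.

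Condition also on the membership of the halves. They are now shuffled independently. Both

$$\tilde Z_1=Z_1/(\sigma_{r+1}^2\theta)\qquad\text{and}\qquad\tilde Z_2=Z_2/(\sigma_{r+1}^2\theta^{2r+2})$$

have mean $\mu_1\mu_2$. In either average, the product of two distinct terms has mean $\nu_1\nu_2\le\mu_1^2\mu_2^2$. Each variance is therefore bounded by its diagonal terms. By (9) and (11),

$$\operatorname{Var}\tilde Z_1\le\frac{Cq_1q_2}{\pi M}\le\frac{CV'^2\Lambda}{n_r}\mu_1^2\mu_2^2,\qquad\operatorname{Var}\tilde Z_2\le\frac{CV'^2}{n_r}\mu_1^2\mu_2^2 .$$

We have $\Lambda/n_r\le\epsilon\log^2(n\epsilon)/\Lambda$. Outside an event of probability $2\delta$, both relative errors are thus at most

$$t=CV'\sqrt{\epsilon/(\delta\Lambda)}\,\log(n\epsilon)\le1/2 .$$

Since $Z_2/Z_1=\theta^{2r+1}\tilde Z_2/\tilde Z_1$, it follows that $|\log(\hat\theta/\theta)|\le4t/(2r+1)$. Using $r\ge c\log(n\epsilon)$ and taking $\Lambda$ large gives $|\hat\theta-\theta|\le\sqrt\epsilon$.

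The failure probability is at most $9\delta$, uniformly over $\mathcal B$. For small $\delta$ it remains below $1/4$ after conditioning on a simple graph. ∎

## Appendix F. Proof of Theorem 5

When reads depend on responses, the terms of (3) need not be orthogonal. The next lemma replaces orthogonality. Let $\partial S$ be the set of nodes of odd degree in $S$. For complex $\zeta$ and $O\subseteq[n]$, define

$$F_t(O)=\sum_{S\subseteq H_t:\,\partial S=O}\zeta^{|S|}y(S),\qquad G_t(O)=\sum_{S\subseteq H_t:\,\partial S=O}w(S).$$

Put $Y_t(O)=|F_t(O)|^2/G_t(O)$, with $0/0=0$.

**Lemma 3.** *Let $q\ge1$ be an integer, $\lambda\ge2q-1$, and $|\zeta|^2\le\kappa\omega$, where $\kappa^q\le n^{-3}$. At $\theta=0$, every procedure with at most $m\le n/8$ reads satisfies $\mathbb E_0Y_m(\emptyset)^q\le e$.*

**Proof.** Suppose the next edge read is $a$, and let $O'=O\triangle\partial\{a\}$. Then

$$F_{t+1}(O)=F_t(O)+\zeta y_aF_t(O'),\qquad G_{t+1}(O)=G_t(O)+w(\{a\})G_t(O').$$

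If $a$ is a tree edge, one of $O,O'$ contains the new node, and its terms vanish. Hence $Y_{t+1}(O)\le\max\{Y_t(O),\kappa Y_t(O')\}$.

For a collision, use Bonami's inequality for a uniform sign $y$:

$$\mathbb E|u+yu'|^{2q}\le\{|u|^2+(2q-1)|u'|^2\}^q .$$

It extends to complex $u,u'$ because replacing them by their moduli cannot decrease the left side. Averaging over $y_a$ therefore bounds $Y_{t+1}(O)^q$ by the $q$th power of the same maximum.

For a given $O$ there are at most $n^2$ possible sets $O'$. Summing over all of them removes the dependence on the procedure's choice:

$$\mathbb E_0Y_{t+1}(O)^q\le\mathbb E_0Y_t(O)^q+n^{-3}\sum_{O'}\mathbb E_0Y_t(O')^q .$$

Thus $\max_O\mathbb E_0Y_t(O)^q\le(1+1/n)^t\le e$. ∎

**Proof of Theorem 5.** Suppose (1) holds with $m$ reads. Take $q=\lceil3\log^2n\rceil$, $\kappa=e^{-1/\log n}$ and $\lambda=2q$. If $p>\lambda^{-C_0}$, both claims already hold. So assume that Proposition 1 applies.

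Deleting the edges at $R$ from an even set leaves at most $d|R|$ nodes of odd degree. The remainder is an edge-disjoint union of cycles and at most $d|R|$ paths in $H-R$. Therefore

$$G_m(\emptyset)\le(1+\lambda)^{d|R|}\Big\{1+\sum_{P\subseteq H-R}w(P)\Big\}^{d|R|}\exp\sum_{\Gamma\subseteq H-R}w(\Gamma).$$

By Proposition 1 and Markov's inequality, $G_m(\emptyset)\le e^K$ with probability $1-o(1)$ at each $\theta\in\mathcal B$, where $K=1+N(\log n)^C$.

Let $\mathcal E'$ be the event that this bound holds, $A$ is simple, and $|\hat\theta-\theta_0|\le\sqrt\epsilon$. Define the polynomial

$$\phi(\zeta)=\mathbb E_0[\mathbf 1_{\mathcal E'}F_m(\emptyset)].$$

Given the graph and its own randomness, the procedure is a decision tree in the responses. The likelihood ratio at each leaf is (3). So $\phi(\theta)=P_\theta(\mathcal E')\in[0,1]$ for real $\theta\in[0,1)$. By (1),

$$\phi(\theta_0)-\phi(\theta_0+3\sqrt\epsilon)\ge\tfrac12P(A\text{ simple})-o(1)\ge c. \tag{13}$$

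Take $\varrho=1/\log n$ under A2. Under A3, take a constant $0<\varrho<\min\{\theta_0,(\sqrt\eta-\theta_0)/2\}$. Since $\kappa\omega\ge\eta(\lambda/e)^{1/\log n}$, Lemma 3 applies whenever $|\zeta|\le\theta_0+2\varrho$. It gives

$$|\phi(\zeta)|\le e^{K/2}\,\mathbb E_0\sqrt{Y_m(\emptyset)}\le e^K .$$

Fix $\theta\in[\theta_0,\theta_0+\varrho]$. The function $\log|\phi(\theta+\varrho u)|$ is subharmonic, at most $K$ on the unit disc, and at most zero on its real diameter. The maximum principle on each half-disc bounds it by

$$\frac{2K}\pi\Big|\arg\frac{1+u}{1-u}\Big|\le2K|u|,$$

where $\pi$ is now the usual constant. Cauchy's estimate on $|u|=1/K$ yields $|\phi'(\theta)|\le e^2K/\varrho$. Together with (13), this gives $K\sqrt\epsilon\ge c\varrho$.

Under A3, $K=1$, which is a contradiction for small $\epsilon$. Under A2, the condition $\epsilon\le c/\log^2n$ with a sufficiently small $c$ forces $N\ge\epsilon^{-1/2}(\log n)^{-C}$. Substituting $N=n(4m/n)^{1/(1-\gamma)}$ gives the stated bound. ∎
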